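# Necessary and Sufficient Conditions on a Banach Space for Uniform Solvability of Strongly Accretive Equations on Invariant Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $x-Tx=0$, where $T$ is a continuous strong pseudocontraction, with a given constant, of a closed convex set of diameter at most one into itself. Algorithms know $T$ and its domain only through point queries. Some algorithm solves all such equations in a real Banach space $X$ at a uniform rate if and only if $X$ is uniformly smooth. If a modulus of continuity $\omega$ at the solution is prescribed, with $\omega(r)\ge Lr$ for some $L>1$, the condition becomes superreflexivity. In both cases steepest descent succeeds whenever any algorithm does. In every space containing $\ell^1$ or $c_0$, and in $\ell^2(X)$ for every non-superreflexive $X$, one such map makes every consistent averaging scheme with prescribed coefficients fail from a generic starting point.

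## 1. Introduction

This paper determines what geometry a Banach space must have if accretive equations $Ax=0$ on invariant convex sets are to be solved at a uniform rate, either by the steepest descent process

$$x_{n+1}=x_n-t_nAx_n,\qquad 0<t_n\le 1,\quad t_n\to0,\quad \sum_{n=0}^\infty t_n=\infty, \tag{$*$}$$

or by any other method based on evaluations of $A$.

Let $X\ne\{0\}$ be a real Banach space. A *norming functional* of $u\ne0$ is an $f\in X^*$ with $\|f\|=1$ and $f(u)=\|u\|$. Let $D\subset X$ be closed and convex. A map $T:D\to D$ is a *strong pseudocontraction* with constant $k\in(0,1)$ if, for all $x\ne y$ in $D$, some norming functional $f$ of $x-y$ satisfies

$$f(Tx-Ty)\le k\|x-y\|. \tag{1.1}$$

Throughout, $A=I-T$ and $\alpha=1-k$. Condition (1.1) says that $A$ is strongly accretive with constant $\alpha$ ("uniformly accretive" in the terminology of Xu and Roach [15]). The invariance of $D$ is the setting of Remark 1 of [15], and $(*)$ is then the Mann iteration for $T$. If $T$ is continuous, the equation $Ax=0$ has a unique solution $x^*\in D$ [6].

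For bounded $D$, the published convergence theorems are typically of two kinds.

(i) If $X$ is uniformly smooth, then $(*)$ converges to the solution. See Xu and Roach [15] and Chidume [2, 3].

(ii) If $T$ is uniformly continuous, then $(*)$ converges in any Banach space. Kohlenbach and Powell [9] give references and derive rates for theorems of both kinds.

The example of Chidume and Mutangadura [4] shows that the Mann iteration can fail for a Lipschitz pseudocontraction, but that map does not satisfy (1.1) with $k<1$.

Two questions remain. First, which geometric hypothesis is really needed when $T$ is merely continuous? Second, Xu and Roach [15, Section 3] regard $(*)$ as the cheapest of the available algorithms. Could a more elaborate algorithm work in spaces where $(*)$ does not?

We answer both questions for convergence at a uniform rate, in the query model of Definition 2. If no modulus of continuity is given, uniform smoothness is necessary for *every* algorithm, including adaptive and randomized ones (Theorem 1). If a modulus $\omega(r)\ge Lr$, $L>1$, is given at the solution, the exact condition is superreflexivity (Theorem 2). In a non-superreflexive space, no fixed number of queries guarantees an error smaller than half the allowed diameter.

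We also show that continuity does not guarantee convergence of $(*)$ even without a rate. In any space containing $\ell^1$ or $c_0$, and in $\ell^2(X)$ for any non-superreflexive $X$, one map defeats the Mann and Ishikawa processes and every other consistent averaging scheme with prescribed coefficients (Theorem 3).

The necessity statements and Theorem 3 are the main content. Their principal ingredient is a nonlinear map (Lemma 1) built on the equal signs additive bases of Brunel and Sucheston [1]. These bases were used for a different purpose, metric embeddings, in [12]. The idea of a problem that reveals one direction per query is due to Nemirovsky and Yudin [11].

## 2. Main Results

The space $X$ is *uniformly smooth* if $\rho_X(\tau)/\tau\to0$ as $\tau\to0$, where

$$\rho_X(\tau)=\sup\{\tfrac12\|u+y\|+\tfrac12\|u-y\|-1:\ \|u\|=1,\ \|y\|\le\tau\}.$$

The quotient $\rho_X(\tau)/\tau$ is nondecreasing. A normed space is *finitely representable* in $X$ if its finite-dimensional subspaces embed linearly in $X$ with distortion arbitrarily close to one. The space $X$ is *superreflexive* if every Banach space finitely representable in it is reflexive. Equivalently, $X$ has an equivalent uniformly convex norm [7].

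**Definition 1.** The class $\mathcal P_k(X)$ consists of all problems $(D,T,x_0)$ in which $D\subset X$ is closed and convex, $\operatorname{diam}D\le1$, $x_0\in D$, and $T:D\to D$ is continuous and satisfies (1.1). Let $\omega:[0,1]\to[0,\infty)$ be nondecreasing, with $\omega(r)\to0$ as $r\to0$. The subclass $\mathcal P_{k,\omega}(X)$ is defined by

$$\|Tx-x^*\|\le\omega(\|x-x^*\|),\qquad x\in D.$$

**Definition 2.** An *algorithm with $N$ queries* receives $x_0$ and successively chooses $N$ points $q\in X$, each an arbitrary function of the information obtained so far. It is told $Tq$ if $q\in D$, and "outside" otherwise. It then outputs any point of $X$. A randomized algorithm is a random choice of such an algorithm.

A class is *uniformly solvable* if, for each $r>0$, there are an $N$ and a randomized algorithm with $N$ queries whose output is within $r$ of $x^*$ with probability at least $2/3$, for every problem in the class.

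All our examples are checked by the following observation. Suppose that

$$Tx-Ty=w+\sum_i\kappa_i(R_i-I)(x-y),\qquad \kappa_i\ge0,$$

where the $R_i$ are linear operators on a subspace containing $x-y$. Then every norming functional $f$ of $x-y$ satisfies

$$f(Tx-Ty)\le\|w\|+\sum_i\kappa_i(\|R_i\|-1)\|x-y\|. \tag{2.1}$$

Note also that (1.1) is preserved when a problem is translated or rescaled.

**Theorem 1.** *For $0<k<1$ the following are equivalent.*

(a) *$X$ is uniformly smooth.*

(b) *For each step sequence in $(*)$, $\|x_n-x^*\|\to0$ uniformly on $\mathcal P_k(X)$.*

(c) *$\mathcal P_k(X)$ is uniformly solvable.*

*Proof.* Clearly (b) implies (c).

*Necessity of* (a). Suppose that $\rho_X(\tau)>c\tau$ for all $\tau>0$, where $0<c<1$. For small $\tau$ choose $\|u\|=1$ and $\|y\|\le1$ with

$$\|u+\tau y\|+\|u-\tau y\|\ge2+2c\tau.$$

Norming functionals $f_\pm$ of $u\pm\tau y$ satisfy $f_\pm(u)\ge1-2\tau$ and $(f_+-f_-)(y)\ge2c$. Put

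$$g_\pm=\frac{f_\pm}{f_\pm(u)},\qquad a=\frac{g_++g_-}2,\qquad b=\frac{g_+-g_-}2,\qquad v=\frac{y-a(y)u}{b(y)}.$$

For small $\tau$ we have $b(y)\ge c/2$ and $\|v\|\le6/c$. On the plane spanned by $u$ and $v$ we have $x=a(x)u+b(x)v$. On this plane the operators $R_\pm x=g_\pm(x)u$ satisfy

$$\|R_\pm\|\le(1-2\tau)^{-1},\qquad (R_\pm-I)x=-b(x)(v\mp u).$$

Fix $N$, an integer $M>6\cdot3^N$, and $\delta=1/(4M)$. For $\sigma=\pm1$ and $b_0\in\{i/(2M):1\le i\le M\}$, define

$$h(x)=\max\Big\{-1,\min\Big\{1,\frac{b(x)-b_0}{\delta}\Big\}\Big\},\qquad Tx=\sigma(1-|h(x)|)u-h(x)v.$$

This map sends $D=\operatorname{conv}\{\pm u,\pm v\}$ into itself, and $\operatorname{diam}D\le12/c$. Since

$$Tx=\sigma u-\max\{h(x),0\}(v+\sigma u)-\min\{h(x),0\}(v-\sigma u),$$

we have $Tx-Tx'=\sum_\pm\kappa_\pm(R_\pm-I)(x-x')$ with $0\le\kappa_\pm\le1/\delta$. By (2.1), condition (1.1) holds once $\tau$ is small enough. The fixed point is

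$$\sigma(1-b^*)u+b^*v,\qquad b^*=b_0/(1+\delta).$$

Thus the fixed points for $\sigma=1$ and $\sigma=-1$ are at distance at least $1$.

Take $x_0=0$, and choose $b_0$ and $\sigma$ uniformly at random. A query outside the strip $|b-b_0|<\delta$ receives one of the answers $v$, $-v$ and "outside". Over all sequences of such answers, a deterministic algorithm with $N$ queries uses at most $3^N$ query points. The $M$ strips are disjoint. Hence, for all but $3^N$ values of $b_0$, the output is the same for both signs.

The probability of an error below $1/2$ is therefore at most $1/2+3^N/M<2/3$. By averaging, every randomized algorithm obeys this bound on one of these problems. Rescaling by $c/12$, which is independent of $N$, shows that (c) fails.

*Sufficiency.* This is a uniform version of (i). Translate so that $x^*=0$. We have $\|Ax\|\le1$, and (1.1) gives $\|x+tAx\|\ge(1+\alpha t)\|x\|$. By the definition of $\rho_X$,

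$$\|x-tAx\|\le\|x\|\big(1-\alpha t+2\rho_X(t/\|x\|)\big),\qquad x\in D\setminus\{0\}. \tag{2.2}$$

Given $\varepsilon>0$, we eventually have $t_n\le\varepsilon$ and $2\rho_X(t_n/\varepsilon)\le\alpha t_n/2$. From then on,

$$\|x_{n+1}\|\le\max\{\|x_n\|-\alpha\varepsilon t_n/2,\ 2\varepsilon\}.$$

This proves (b). ∎

The maps just constructed change rapidly near their fixed points. To obtain examples with a common modulus of continuity there, we need higher dimensions.

Let $E$ be the space of finitely supported real sequences, with unit vectors $e_0,e_1,\dots$ and coordinate functionals $e_j^*$. A norm $|\cdot|$ on $E$ is *spreading* if $|\sum a_je_j|=|\sum a_je_{n_j}|$ whenever $n_0<n_1<\cdots$. We call it *merging* if it is spreading, $|e_0-e_1|=1$, and each operator

$$R_jx=x-e_j^*(x)(e_j-e_{j+1})$$

has norm at most one. We use the following theorem of Brunel and Sucheston [1]; see also [12].

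> If $X$ is not superreflexive, then $E$, with some merging norm, is finitely representable in $X$.

In their terminology, a space with an equal signs additive basis is finitely representable in every nonreflexive space, and such a basis is spreading invariant and subadditive. The form above follows by normalization and the transitivity of finite representability.

**Lemma 1.** *Let $|\cdot|$ be a merging norm, $N\ge1$ and $\varepsilon>0$. Put $E_N=\operatorname{span}\{e_0,\dots,e_{N+1}\}$ and $\lambda=-e_{N+1}^*$. There are vectors $z_0,\dots,z_{N+1}\in E_N$, generating a convex cone $C$, and a continuous, positively homogeneous map $S:C\to C$ with the following properties. Here $C^i$ denotes the convex cone generated by $z_0,\dots,z_i$.*

1. *On $C$ we have $0\le\lambda(x)\le|x|$ and $|Sx|\le(1+\varepsilon)|x|$. On $C^N$ we have $|x|\le(1+\varepsilon)\lambda(x)$. Also $\lambda(z_i)=1$ for $i\le N$.*
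2. *If $i<N$ and $x\in C^i$, then $Sx\in C^{i+1}$ and $\lambda(Sx)=\lambda(x)$.*
3. *There is a constant $\Lambda>0$ such that, for all $x,y\in C$,*
$$Sx-Sy=w+\sum_{j=1}^N\kappa_j(R_j-I)(x-y),$$
*with $|w|\le\varepsilon|x-y|$, $\kappa_j\ge0$ and $\sum\kappa_j\le\Lambda$.*
4. *The polytope $K=\operatorname{conv}\{0,z_0,\dots,z_{N+1}\}$ is invariant under $S$ and has diameter at most $1+\varepsilon$. For $i\le N$,*
$$K\cap(z_0+\operatorname{span}\{e_0,\dots,e_i\})=\operatorname{conv}\{z_0,\dots,z_i\}.$$

*Proof.* Let $0<\gamma\le1/(4N)$. Put $\beta_N=1$ and

$$\theta_j=\gamma^{2(N+1-j)},\qquad \beta_{j-1}=\beta_j+\gamma+\theta_j\qquad(1\le j\le N).$$

Then $1\le\beta_j\le1+2N\gamma\le3/2$. Define

$$z_{N+1}=\gamma\sum_{j=1}^N(e_j-e_0),\qquad z_i=z_{i+1}+\beta_i(e_i-e_{i+1})\quad(0\le i\le N).$$

As $\gamma\to0$ we have $z_i\to e_i-e_{N+1}$. We may therefore fix $\gamma$ so that $\operatorname{diam}K\le1+\varepsilon$ and $|z_{N+1}|\le\varepsilon$. In particular, $|z_i|\le1+\varepsilon$ for all $i$.

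We have $\lambda(z_i)=1$ for $i\le N$ and $\lambda(z_{N+1})=0$. Every $x$ in the span of the $z_i$ has coordinate sum zero, so $R_{N-1}\cdots R_0x=\lambda(x)(e_N-e_{N+1})$. Hence

$$|\lambda(x)|\le|x|. \tag{2.3}$$

For $1\le j\le N$, the definition gives

$$e_j^*(z_i)=\begin{cases}-\theta_j,&i<j,\\ \gamma+\beta_j,&i=j,\\ \gamma,&i>j.\end{cases}$$

Put $b_j=-e_j^*/\theta_j$. We claim that

$$b_1\le b_2\le\cdots\le b_N\le\lambda\quad\text{on }C. \tag{2.4}$$

It suffices to check the generators. Let $j<N$. If $i\le j$, then $b_j(z_i)\le1=b_{j+1}(z_i)$. If $i>j$, then

$$b_j(z_i)=-\frac1{\gamma\theta_{j+1}}\le-\frac2{\theta_{j+1}}\le b_{j+1}(z_i).$$

Finally, $b_N(z_i)\le1$ for $i\le N$, and $b_N(z_{N+1})<0$. This proves (2.4).

Set $m_0=0$, $m_{N+1}=\lambda$, and $m_j=\max\{b_j,0\}$ for $1\le j\le N$. Define

$$Sx=\sum_{j=1}^{N+1}\big(m_j(x)-m_{j-1}(x)\big)z_j=\lambda(x)z_{N+1}+\sum_{j=1}^N\beta_jm_j(x)(e_j-e_{j+1}). \tag{2.5}$$

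By (2.4), the coefficients in the first sum are nonnegative and add up to $\lambda(x)$. Thus $C$ and $K$ are invariant, and property 1 follows with the help of (2.3). If $x\in C^i$ and $i<N$, then $m_j(x)=\lambda(x)$ for all $j>i$. This gives property 2.

Next, $m_j(x)-m_j(y)=\mu_jb_j(x-y)$ for some $\mu_j\in[0,1]$. The second expression in (2.5) therefore gives property 3, with $\kappa_j=\mu_j\beta_j/\theta_j$ and $w=\lambda(x-y)z_{N+1}$.

Finally, let $x\in K$ and $x-z_0\in\operatorname{span}\{e_0,\dots,e_i\}$, where $i\le N$. Then $\lambda(x)=1$, so $x$ is a convex combination of $z_0,\dots,z_N$. For $1\le j\le N$, the last nonzero coordinate of $z_j-z_0$ is the $j$th. Hence only $z_0,\dots,z_i$ occur in this combination. The same fact gives the reverse inclusion in property 4. ∎

Property 2 confines any method that forms averages of previous values. The next lemma extends this to arbitrary algorithms.

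**Lemma 2.** *Let $E$, with a spreading norm, be finitely representable in $X$. Let $1\le N<m$, $K\subset\operatorname{span}\{e_0,\dots,e_m\}$, $S:K\to K$, and $z,p\in K$. Put*

$$F_i=K\cap(z+\operatorname{span}\{e_0,\dots,e_i\}),\qquad \Delta=\Big|\sum_{j=N+1}^m e_j^*(p-z)(e_j-e_{j+m})\Big|.$$

*Suppose that $S(F_{i-1})\subset F_i$ for $1\le i\le N$. Let $0<r<\Delta/2$ and $0<\eta,\delta<1$.*

*Then, for every randomized algorithm with $N$ queries, there is a linear map $U:\operatorname{span}\{e_0,\dots,e_m\}\to X$ with $(1-\eta)|x|\le\|Ux\|\le|x|$ and the following property. If $\Phi x=U(x-z)$, the output for the data $(\Phi K,\Phi S\Phi^{-1},0)$ is within $r$ of $\Phi p$ with probability at most $\delta$.*

*Proof.* We may assume that $(1-\eta)\Delta>2r$. Fix an integer $M\ge(N+1)/\delta$. Choose vectors $v_j\in X$, $0\le j\le(M+1)m+1$, with

$$(1-\tfrac23\eta)\Big|\sum a_je_j\Big|\le\Big\|\sum a_jv_j\Big\|\le(1-\tfrac13\eta)\Big|\sum a_je_j\Big|,$$

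and call the last of them $w$. Let $\Xi$ be a set of $M$ real numbers close to zero. Choose $s\in\{1,\dots,M\}$ and $\xi_0,\dots,\xi_m\in\Xi$ independently and uniformly, and set

$$Ue_j=v_j+\xi_jw\quad(j\le N),\qquad Ue_j=v_{j+sm}+\xi_jw\quad(j>N).$$

Since the norm is spreading, $U$ satisfies the required bounds if $\Xi$ is close enough to zero. When all $\xi_j$ are replaced by zero, the points $\Phi p$ for different $s$ are more than $2r$ apart. We choose $\Xi$ so that this remains true for all choices of the $\xi_j$.

Fix a deterministic algorithm and consider a modified run. In it, the $i$th query $q_i$ is answered correctly if $q_i\in\Phi F_{i-1}$, and by "outside" otherwise. For $i\le N$, the restriction of $\Phi$ to $F_i$ depends only on $\xi_0,\dots,\xi_i$. By induction, $q_i$ depends only on $\xi_0,\dots,\xi_{i-1}$, and the output does not depend on $s$. The modified run therefore succeeds with probability at most $1/M$.

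The true run can differ from it only if, for some $i$, we have $q_i=\Phi x$ with $x\in K\setminus F_{i-1}$. In that case $x-z=\sum a_je_j$ with $a_j\ne0$ for some $j\ge i$. By linear independence of the $v_j$, the point $q_i$ and the number $s$ determine all the $a_j$, as well as the value that $\sum a_j\xi_j$ must take. Conditionally on $s,\xi_0,\dots,\xi_{i-1}$, this value is taken with probability at most $1/M$.

The true run thus succeeds with probability at most $(N+1)/M\le\delta$. Averaging over the finitely many maps $U$ proves the lemma. ∎

**Theorem 2.** *Let $0<k<1$, and let $\omega$ be as in Definition 1, with $\omega(r)\ge Lr$ for some $L>1$. The following are equivalent.*

(a) *$X$ is superreflexive.*

(b) *For each step sequence in $(*)$, $\|x_n-x^*\|\to0$ uniformly on $\mathcal P_{k,\omega}(X)$.*

(c) *$\mathcal P_{k,\omega}(X)$ is uniformly solvable.*

*If $X$ is not superreflexive, then for all $N\ge1$, $0<r<1/2$ and $\delta>0$, every randomized algorithm with $N$ queries attains accuracy $r$ with probability at most $\delta$ on some problem in $\mathcal P_{k,\omega}(X)$.*

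*Proof.* Again (b) implies (c).

*Necessity of* (a). It suffices to prove the last assertion. Take a merging norm finitely representable in $X$, and apply Lemma 1 with

$$\varepsilon<k,\qquad 1+\varepsilon<L,\qquad 2r(1+\varepsilon)<1.$$

By properties 2 and 4, Lemma 2 applies to $S$ on $K/(1+\varepsilon)$, with $z=z_0/(1+\varepsilon)$, $p=0$ and $m=N+1$. Here $\Delta=1/(1+\varepsilon)>2r$.

The resulting domain has diameter at most one. The map $T=\Phi S\Phi^{-1}$ has the fixed point $x^*=\Phi0$, and

$$\|Tx-x^*\|\le\frac{1+\varepsilon}{1-\eta}\|x-x^*\|.$$

In the norm $\|U\cdot\|$, the operators $R_j$ have norm at most $1/(1-\eta)$. Property 3 and (2.1) give (1.1) with constant $(\varepsilon+\Lambda\eta)/(1-\eta)$. For sufficiently small $\eta$, the problem therefore belongs to $\mathcal P_{k,\omega}(X)$.

*Sufficiency.* Translate so that $x^*=0$.

*Step I. Every norming functional $f$ of $u=x-y\ne0$ satisfies $f(Ax-Ay)\ge\alpha\|u\|$.*

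This is a standard consequence of continuity. Put $w=Ax-Ay$. For small $s>0$, apply (1.1) to the points $x-sAx$ and $y-sAy$ of $D$. We obtain a norming functional $f_s$ of $u-sw$ with $f_s(w)\ge\alpha\|u\|-o(1)$ as $s\to0$. Moreover,

$$s(f-f_s)(w)=\big(\|u\|-f_s(u)\big)+\big(\|u-sw\|-f(u-sw)\big)\ge0,$$

and the assertion follows.

*Step II. An estimate by second differences.*

Let $s_n=\sum_{j<n}t_j$, and let $x(s)$ be the polygon with $x(s_n)=x_n$. It is $1$-Lipschitz. Put

$$d(s)=\|x(s)\|,\qquad v_h(s)=\frac{x(s+h)-x(s)}h.$$

Fix $0<\varepsilon<1$, and set $c=\alpha\varepsilon/4$ and $\ell=\varepsilon/2$. Let $0<h_0\le\ell/2$ satisfy $h_0+\omega(h_0)\le c$.

Suppose that $\|x_m\|\ge\varepsilon$, and let $f$ be a norming functional of $x_m$. If $0\le s_n-s_m\le h_0$, then

$$x_n=\pi x_m+y,\qquad \pi=\prod_{m\le j<n}(1-t_j)\ge1-h_0,\qquad y\in(1-\pi)D\subset D.$$

Here $\|y\|\le h_0$, so $\|Ay\|\le c$. Step I, applied to $x_n$ and $y$, gives $f(Ax_n)\ge\alpha\varepsilon/2-c=c$. Thus $f(v_h(s_m))\le-c$ for $0<h\le h_0$. If also $s_m\ge h$, it follows that

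$$\frac{d(s_m)-d(s_m-h)}h\le f(v_h(s_m-h))\le-c+\|v_h(s_m)-v_h(s_m-h)\|.$$

Now suppose that $a\ge1$ and $d(a)\ge2\varepsilon$, and that $t_n\le\tau\le h_0$ whenever $s_{n+1}>a$. Every $s\in[a,a+\ell]$ is within $\tau$ of a node $s_m$ to which the last inequality applies. Replacing $s_m$ by $s$ costs at most $6\tau/h$. Integration gives

$$d(a+\ell)-d(a)\le-c\ell+h+\frac{6\tau\ell}h+\int_a^{a+\ell}\|v_h(s)-v_h(s-h)\|\,ds. \tag{2.6}$$

*Step III. Choice of $h$.*

We use a telescoping argument of the kind familiar for martingales in uniformly convex spaces [13]. Let $\|\cdot\|_0\le\|\cdot\|$ be an equivalent uniformly convex norm. Its square is uniformly convex on bounded sets [14]. Hence there is a constant $B$ such that

$$\|v-w\|\le\frac c8+B\Big(\tfrac12\|v\|_0^2+\tfrac12\|w\|_0^2-\big\|\tfrac12(v+w)\big\|_0^2\Big)\qquad(\|v\|,\|w\|\le1).$$

Put $\mathcal E(h)=\int_a^{a+\ell}\|v_h(s)\|_0^2\,ds\in[0,\ell]$. The midpoint of $v_h(s)$ and $v_h(s-h)$ is $v_{2h}(s-h)$. The integral in (2.6) is therefore at most

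$$c\ell/8+B\big(\mathcal E(h)-\mathcal E(2h)+2h\big).$$

For some $h=2^{-j}h_0$ with $1\le j\le J$, we have $\mathcal E(h)-\mathcal E(2h)\le\ell/J$. Consequently,

$$d(a+\ell)-d(a)\le-\frac78c\ell+\frac{B\ell}J+(2B+1)h_0+\frac{6\cdot2^J\tau\ell}{h_0}.$$

Choose $J$, then $h_0$, then $\tau$, so that each of the last three terms is at most $c\ell/8$. These choices depend only on $X,k,\omega$ and $\varepsilon$. For all $a$ beyond a bound independent of the problem, we obtain

$$d(a+\ell)\le\max\{d(a)-c\ell/2,\ 3\varepsilon\}.$$

Since $d\le1$, this proves (b). ∎

We now pass from the absence of a uniform rate to the failure of convergence for a single map.

**Definition 3.** A *prescribed scheme* consists of numbers $a_{nj}\ge0$ $(0\le j<n)$ with $\sum_ja_{nj}\le1$, and an infinite set $\mathcal O$ of output indices. It generates

$$x_n=\Big(1-\sum_{j<n}a_{nj}\Big)x_0+\sum_{j<n}a_{nj}Tx_j.$$

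It is *consistent* if $x_n\to0$ along $\mathcal O$ when $Tx=x/2$ on $[0,1]$ and $x_0=1$.

The process $(*)$ is a consistent prescribed scheme. So are the Picard iteration, and the Ishikawa process and its multistep variants whenever the outer steps have a divergent sum.

**Theorem 3.** *Let $Y$ be either $\ell^p(X)$, with $1\le p<\infty$ and $X$ not superreflexive, or a Banach space containing an isomorphic copy of $\ell^1$ or $c_0$. Let $0<k<1$. There are a bounded closed convex set $D\subset Y$ and a continuous map $T:D\to D$, satisfying (1.1) and $T0=0$, with the following property. For every consistent prescribed scheme,*

$$\limsup_{n\in\mathcal O}\|x_n\|\ge\frac1{20}$$

*for all $x_0$ in a dense $G_\delta$ subset of $D$.*

*Proof.* If $Y=\ell^p(X)$, take a merging norm finitely representable in $X$, and let $Z$ be the $\ell^p$-sum of the spaces $E_N$, $N\ge1$. In the other two cases take, respectively, the merging norms

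$$\tfrac12\sum_j|a_j|\qquad\text{and}\qquad\max_n\Big|\sum_{j\le n}a_j\Big|,$$

and let $Z$ be the $\ell^1$-sum or the $c_0$-sum of the $E_N$. In these two cases $E_N$ is isometric to $\mathbb R^{N+2}$ with the sum norm or the maximum norm, so $Z$ is isometric to $\ell^1$ or $c_0$.

Write $|\cdot|$ for the norm of $Z$ and $x^N$ for the component of $x$ in $E_N$. Let $R_{N,j}$, $1\le j\le N$, act as $R_j$ on $E_N$ and as the identity on the other summands. Put $\varepsilon=k/150$. Let $C_N,S_N,\lambda_N,\Lambda_N$ be given by Lemma 1, and put $\eta_N=\varepsilon2^{-N}/\Lambda_N$.

*Step I. The space $Z$ embeds in $Y$ in such a way that*

$$|x|\le\|x\|\le2|x|,\qquad \|R_{N,j}\|\le1+\eta_N. \tag{2.7}$$

For $\ell^p(X)$, embed $E_N$ almost isometrically in the $N$th coordinate.

In the other cases we use James's theorem [8]: any equivalent norm on $\ell^1$ or $c_0$ is, on some block subspace, within a factor $1+\delta$ of a multiple of the usual norm. We first deduce a stabilization property of the kind studied by Milman [10].

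> If $\varphi$ is convex and Lipschitz, and $\varphi(y)\to\infty$ as $|y|\to\infty$, then every block subspace has a block subspace on whose unit sphere $\varphi$ has arbitrarily small oscillation.

Suppose first that $\varphi$ is even. The sets $\{\varphi\le\varphi(0)+i\delta\}$, $i\ge1$, are unit balls of equivalent norms, and finitely many of them account for all values of $\varphi$ on the unit sphere. Apply James's theorem successively to these norms. In the resulting subspace, if one of these sets contains a unit vector $y$, it contains $y'/(1+\delta)$ for every unit vector $y'$. Hence $\varphi(y')\le\varphi(y)+\delta+\delta\operatorname{Lip}\varphi$.

For general $\varphi$, apply this to

$$\varphi_1(y)=\tfrac12\big(\varphi(y)+\varphi(-y)\big),\qquad \varphi_2(y)=\max\{\varphi(y),\varphi(-y)\}.$$

The function $\varphi_2-\varphi_1=|\varphi-\varphi_1|$ then has small oscillation on the sphere. It vanishes somewhere, since $\varphi-\varphi_1$ is odd and the sphere is connected. Thus $\varphi$ also has small oscillation.

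By James's theorem, $Y$ contains a copy of $\ell^1$ or $c_0$ on which $|x|\le\|x\|\le2|x|$. Let $F$ be spanned by finitely many blocks in this copy. Apply the stabilization property to $\varphi(y)=\|x+ry\|$, with $(x,r)$ in a sufficiently fine finite net of $\{x\in F:|x|\le1\}\times(0,1]$. By convexity and homogeneity, we obtain, inside any given block subspace, a block subspace $W$ supported after $F$ such that

$$\|x+y'\|\le(1+\eta_N)\|x+y\|\qquad(x\in F,\ \ y,y'\in W,\ \ |y'|\le|y|).$$

Here we have used $|x|,|y|\le|x+y|\le\|x+y\|$.

Choose such subspaces $W_1\supset W_2\supset\cdots$ inductively. At stage $N$ take $F=E_1+\cdots+E_{N-1}$, and identify $E_N$ isometrically with the span of the first $N+2$ blocks of $W_N$. The operator $R_{N,j}$ fixes $F$ and is a $|\cdot|$-contraction of the closed span of $E_N,E_{N+1},\dots$, which lies in $W_N$. This proves (2.7).

*Step II. The map.*

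Let $Q_N$ be the projection of $Z$ onto the summands of index at least $N$. Let $\chi$ equal $1+2\varepsilon$ on $[0,\frac18]$ and $1-2\varepsilon$ on $[\frac14,\infty)$, and be affine in between. Define

$$D=\{x\in Z:\ |x|\le1,\ x^N\in C_N\text{ for all }N\},\qquad (Tx)^N=\chi(|Q_Nx|)\,S_Nx^N.$$

If $N_0$ is the first index with $|Q_{N_0}x|<1/4$, then

$$|Tx|\le(1+\varepsilon)\big((1-2\varepsilon)|x|+4\varepsilon|Q_{N_0}x|\big)\le1.$$

Hence $T(D)\subset D$. Each component of $T$ is continuous and $|Q_NTx|\le2|Q_Nx|$, so $T$ is continuous.

The function $\chi$ is $32\varepsilon$-Lipschitz. Property 3 of Lemma 1 therefore gives

$$Tx-Ty=w+\sum_N\sum_j\kappa_{N,j}(R_{N,j}-I)(x-y),$$

where $\kappa_{N,j}\ge0$, $\sum_j\kappa_{N,j}\le2\Lambda_N$ and $|w|\le(2\varepsilon+64\varepsilon)|x-y|$. The series converges, since its terms are the components of an element of $Z$. By (2.1) and (2.7), condition (1.1) holds with constant $132\varepsilon+2\varepsilon\le k$.

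*Step III. Failure of convergence.*

Fix a consistent scheme. Define probability distributions $\mu_n$ on $\{0,1,2,\dots\}$ by

$$\mu_n(0)=1-\sum_{j<n}a_{nj},\qquad \mu_n(i+1)=\sum_{j<n}a_{nj}\mu_j(i).$$

For the map $x/2$, started at $1$, the scheme produces $\sum_i\mu_n(i)2^{-i}$. By consistency, $\mu_n(i)\to0$ along $\mathcal O$ for each $i$.

The sets

$$G_m=\{x_0\in D:\ |x_n|>1/20\text{ for some }n\in\mathcal O,\ n\ge m\}$$

are open in $D$. By Baire's theorem, it suffices to show that they are dense.

The finitely supported $y\in D$ with $|y|<1$ are dense in $D$. Fix such a $y$ and any $\sigma$ with $0<2\sigma<1-|y|$. Put

$$\psi(r)=\min\{(1+2\varepsilon)r,\ 1/16\}.$$

The iterates $\psi^i(\sigma)$ equal $1/16$ for all large $i$. We can therefore choose $n\in\mathcal O$, $n\ge m$, with

$$\sum_i\mu_n(i)\psi^i(\sigma)>1/20.$$

Now choose $N>n$ beyond the support of $y$, and start at $x_0=y+\sigma z_0\in D$, where $z_0$ is the first generator of $C_N$. All components of index greater than $N$ remain zero. By property 2 and induction, $x_j^N\in C_N^j$ for $j\le n$, and

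$$\lambda_N\big((Tx_j)^N\big)=\chi(|x_j^N|)\,\lambda_N(x_j^N)\ge\psi\big(\lambda_N(x_j^N)\big).$$

The inequality is clear if $|x_j^N|\le1/8$. Otherwise, by property 1, its left side is at least $(1-2\varepsilon)/(8(1+\varepsilon))\ge1/16$.

Since $\psi$ is nondecreasing and concave, induction and Jensen's inequality give

$$\lambda_N(x_j^N)\ge\sum_i\mu_j(i)\psi^i(\sigma),\qquad j\le n.$$

Hence $|x_n|>1/20$, so $x_0\in G_m$. As $|x_0-y|\le2\sigma$ is arbitrarily small, $G_m$ is dense. ∎

## 3. Consequences and Concluding Remarks

(i) *A Banach space $X$ is superreflexive if and only if $(*)$ converges to the solution, from every starting point, for every continuous strongly pseudocontractive self-map of a bounded closed convex subset of $\ell^2(X)$.*

Indeed, if $X$ is superreflexive, so is $\ell^2(X)$ [5, 7]. After rescaling, each such map belongs to some class $\mathcal P_{k,\omega}$, and Theorem 2 applies. The converse is Theorem 3.

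Theorem 3 also shows that convergence can fail in $\ell^1$, $c_0$, $L^1[0,1]$ and $C[0,1]$ under every equivalent norm. It can fail in reflexive spaces too: take $\ell^2(X)$ with $X$ reflexive but not superreflexive. A bound on the steps depending on $x_0$, as in [15], does not help. By Baire's theorem, a generic $x_0$ fails simultaneously for all the sequences $t_n=1/(n+m)$, $m\ge1$.

(ii) Lemma 2 also gives a quantitative form of the remark of Xu and Roach on complexity.

*Suppose that $1<q\le2$, that $\rho_X(\tau)\le C\tau^q$, and that $\ell^q$ is finitely representable in $X$. Put $\nu=1-1/q$. Then $(*)$ with $t_n=1/(1+\alpha n)$ has error $O(N^{-\nu})$ after $N$ steps, uniformly on $\mathcal P_k(X)$, and no algorithm attains a better order.*

This applies to every infinite-dimensional $L^p$, $1<p<\infty$, with $q=\min\{p,2\}$.

For the upper bound, let $x^*=0$ and note that $t_{n+1}=t_n/(1+\alpha t_n)\ge t_n/2$. Choose $B\ge4$ with $2C(4/B)^q\le\alpha/q$. We prove $\|x_n\|\le Bt_n^\nu$ by induction. If $\|x_n\|\le Bt_n^\nu/4$, the next bound follows from $\|x_{n+1}\|\le\|x_n\|+t_n$. Otherwise (2.2) gives

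$$\|x_{n+1}\|\le(1-\nu\alpha t_n)Bt_n^\nu\le Bt_{n+1}^\nu.$$

The lower bound adapts the classical example in [11]. Give $E$ the $\ell^q$ norm. Let $m=2N+1$, $K=\operatorname{conv}\{e_0,\dots,e_m\}$, $z=e_0$, and

$$Sx=P\big(-x/\theta-(0,1,\dots,m)\big),\qquad\theta>0,$$

where $P$ is the Euclidean projection onto $K$. We have $(Py)_j=\max\{y_j-\zeta,0\}\le1$ for a suitable $\zeta=\zeta(y)$. Thus $(Py)_j=0$ whenever $y_j\le y_i-1$ for some $i$, which gives $S(F_{i-1})\subset F_i$.

The map $S$ is piecewise affine. Its linear parts are $(R-I)/\theta$, where $R$ averages some set of coordinates and fixes the others. Each such $R$ is a contraction of $\ell^q$, so (2.1) gives (1.1) after an embedding with sufficiently small distortion. The fixed point $p$ minimizes $\frac12(1+\theta)\sum x_j^2+\theta\sum jx_j$ on $K$, and so tends to the barycentre as $\theta\to0$. Hence $\Delta\to(2N+2)^{-\nu}$. Rescale by $1/2$ and apply Lemma 2. No algorithm with $N$ queries attains accuracy $\frac15(2N+2)^{-\nu}$ with probability $2/3$ on all problems.

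(iii) Theorem 3 cannot be extended to all adaptive methods. Let $G$ be the countable set generated from $x_0$ by applying $T$ and taking midpoints. Its closure is convex and invariant, so it contains $x^*$ by [6]. Enumerate $G$ and retain the point with the smallest residual so far. Since $\alpha\|x-x^*\|\le\|Ax\|$, this search converges for every continuous strong pseudocontraction in every Banach space. Theorems 1 and 2 say when some method converges at a uniform rate.

*Remark.* The lower bounds in Theorem 2 and in (ii) use the fact that $D$ is known only through queries. We make no corresponding claim for operators defined on all of $X$. Some lower bound on $\omega$ is needed in Theorem 2: if $\omega(r)=Lr$ with $L<1$, the Picard iteration converges uniformly in every space. We have not decided the case $L=1$. Nor have we decided whether the single map of Theorem 3 can always be placed in $X$ itself, rather than in $\ell^2(X)$, when a non-superreflexive $X$ contains neither $\ell^1$ nor $c_0$.
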